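\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Kolmogorov $n$-width of reachable sets and the order of reduced models for nonlinear distributed-parameter control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the Kolmogorov $n$-width of a reachable set with the best worst-case error of reduced dynamical models. We consider systems $\dot x=Ax+f(x,u)$ on a finite time interval, where $A$ generates an arbitrary $C_0$-semigroup in a Hilbert space, and both $f(0,u)$ and the Lipschitz constant of $f(\cdot,u)$ are $O(|u|)$. The controls form an $L^2$-bounded set and may be switched off at any time, and the free motion of the initial state is H\"older continuous. We prove that, if the states reachable during the interval have $n$-width at most $\eps$, then there is a reduced model of order $O(n\log^3(1/\eps))$ with uniform error $O(\eps\log(1/\eps))$. The model is bilinear if the system is. Thus the widths and the optimal model errors have the same algebraic decay exponent. Some logarithmic loss is unavoidable in this class, but there is none if $A$ is skew-adjoint and the controls vanish near the final time. We also allow a holomorphic nonlinear drift, provided that the reachable set is bounded and free motions from its closure do not blow up. Every algebraic rate below that of the widths is then attained in mean square over time. The results are applied to the Euler--Bernoulli beam and to the Schr\"odinger equation.
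\end{abstract}

\noindent\textbf{Novelty statement.} Under the assumptions above, we obtain:
\begin{itemize}
\item equivalence, up to logarithmic factors, of the width of the reachable set and the optimal model reduction error, for arbitrary semigroups and without smallness or stability conditions;
\item examples in which the logarithmic factors cannot be replaced by constants;
\item reduced models that nearly attain the algebraic rate of the widths, in mean square over time, for systems with holomorphic nonlinear drift;
\item structure-preserving models without logarithmic loss for skew-adjoint generators and controls that vanish near the final time.
\end{itemize}

\section{Introduction}

The Kolmogorov $n$-width~\cite{K1936} is the usual benchmark of model reduction. If the outputs of a reduced model lie in an $n$-dimensional subspace, then its worst-case error is at least the $n$-width of the set of states to be reproduced. Zuyev, Feng, and Benner~\cite{ZFB} estimated the widths of reachable sets of infinite-dimensional bilinear systems, in order to learn to what dimension such systems can be reduced. This use of the width presupposes a converse: a small width should imply that a small and accurate \emph{dynamical} model exists.

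The converse does not follow by projecting the equation onto a good subspace. For example, let
$$
A={\rm diag}(0,i\pi\eps^{-2}),\qquad x_0=(\sqrt{1-\eps^2},\eps)\in{\mathbb C}^2 .
$$
The solution of $\dot x=Ax$, $x(0)=x_0$, stays within $2\eps$ of $x_0$, whereas its Galerkin approximation on the span of $x_0$ equals $-x_0$ at $t=1$.

For stable linear systems and the Hankel norm, the converse follows from the Adamjan--Arov--Krein theorem~\cite{AAK,Glover}. This was shown by Unger and Gugercin~\cite{UG}, who proposed nonlinear systems as a direction for further study. For bilinear systems, error bounds are known in terms of Gramians and Hankel operators~\cite{BH,R,RP}, and Galerkin models of parabolic equations are analyzed in~\cite{KV}. We are not aware of an earlier bound for nonlinear control systems with a general generator in terms of the width of the reachable set alone. The present paper gives such a bound.

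Section~\ref{sec_aux} contains three lemmas on approximation by exponential polynomials. The main result, Theorem~\ref{thm_main}, is proved in Section~\ref{sec_main} for systems with linear drift and controls that can be switched off. The same section shows that a logarithmic loss is necessary. Section~\ref{sec_drift} extends the construction to a holomorphic nonlinear drift, with the error measured in $L^2$ over time. Skew-adjoint generators are treated in Section~\ref{sec_skew}, and the two examples of~\cite{ZFB} in Section~\ref{sec_appl}.

\section{Notations and auxiliary results}\label{sec_aux}

For a nonempty subset $\mathcal K$ of a Banach space $X$, we write
$$
D_n({\mathcal K})=\inf_{\dim E\le n}\ \sup_{x\in\mathcal K}\dist(x,E),
$$
where $E$ runs over linear subspaces of $X$. The affine width $d_n$ of~\cite{ZFB} satisfies $D_{n+1}\le d_n\le D_n$. Logarithms are taken to base $2$. The letters $c,C$ denote positive constants that may change from line to line. In this section they are absolute.

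Let $H$ be a complex Hilbert space; for real spaces, see Remark~\ref{rem_real}. We put
$$
{\mathbb T}={\mathbb R}/20{\mathbb Z},\qquad \cH=L^2({\mathbb T};H),\qquad (U(\theta)Y)(\tau)=Y(\tau+\theta).
$$
Functions supported in $[0,20)$ are identified with their periodic extensions. An \emph{invariant projector} is an orthogonal projector of finite rank on $\cH$ that commutes with all $U(\theta)$. Its range is spanned by functions $e^{i\xi\tau}v$ with $\xi\in\frac{\pi}{10}{\mathbb Z}$ and $v\in H$.

\begin{lemma}\label{lem_avg}
For each subspace $E\subset\cH$ of dimension at most $d$, there is an invariant projector $\Pi$ of rank at most $320d$ such that
$$
\|(I-\Pi)Y\|\le\sqrt2\max_{0\le\theta\le1/8}\dist(U(\theta)Y,E)\quad\text{for all }Y\in\cH .
$$
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projector onto $\sum_{i=0}^{159}U(i/8)E$, and let
$$
Q=\frac1{20}\int_0^{20}U(\theta)^*PU(\theta)\,d\theta .
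$$
Then $0\le Q\le I$, $\tr Q\le160d$, and $Q$ commutes with the shifts. If $\eta$ denotes the maximum in the statement, then $\|(I-P)U(\theta)Y\|\le\eta$ for every $\theta$. Hence $\langle(I-Q)Y,Y\rangle\le\eta^2$. The spectral projector $\Pi$ of $Q$ for the interval $(1/2,1]$ has rank at most $2\tr Q$ and satisfies $I-\Pi\le2(I-Q)$.
\end{proof}

The next lemma uses the classical cutoff functions obtained by repeated convolution~\cite[Chap.~1]{Hor}.

\begin{lemma}\label{lem_window}
Let $m\in\mathbb N$, and let $[a,b]$ be either $[\frac14,\frac12]$ or $[1,8]$. There is a smooth function $\phi$ supported in $[a/2,2b]$, with $0\le\phi\le1$, $|\phi'|\le C$, and $\phi=1$ on $[a,b]$, that has the following property. For each subspace $E\subset C([0,16];H)$ of dimension at most $n$, there is an invariant projector $\Pi$ of rank at most $Cnm$ such that
$$
\|(I-\Pi)(\phi y)\|+\|(I-\Pi)(\phi'y)\|\le C\max_{0\le\theta\le1/8}\dist\bigl(y(\cdot+\theta),E\bigr)+C2^{-m}\|y\|_\infty
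$$
for all $y\in C([0,17];H)$. The distance is taken in $C([0,16];H)$.
\end{lemma}

\begin{proof}
Fix a smooth function $0\le\phi_0\le1$ that is equal to $1$ on $[a-\frac1{32},b+\frac1{32}]$ and is supported in $[a-\frac1{16},b+\frac1{16}]$. Let $\phi$ be the convolution of $\phi_0$ with $m$ copies of the uniform probability density on $[-\frac1{32m},\frac1{32m}]$. It has the stated support and bounds.

Each convolution multiplies the Fourier coefficient at frequency $\xi$ by a number of modulus at most $32m/|\xi|$. Thus, if $\psi\in\{\phi,\phi'\}$ and $p$ is the part of its Fourier series with $|\xi|<64m$, then $\|\psi-p\|_\infty\le C2^{-m}$. Let $\tilde E\subset\cH$ be spanned by the functions
$$
e^{i\xi\tau}v(\tau){\bf 1}_{[0,16]}(\tau),\qquad v\in E,\quad \xi\in\tfrac\pi{10}{\mathbb Z},\quad|\xi|<64m .
$$
Then $\dim\tilde E\le Cnm$. For $0\le\theta\le1/8$, the function $U(\theta)(\psi y)$ is supported in $[0,16]$. For each $v\in E$, its distance from $p(\cdot+\theta)v{\bf 1}_{[0,16]}\in\tilde E$ is at most $C\|y(\cdot+\theta)-v\|_\infty+C2^{-m}\|y\|_\infty$. It remains to apply Lemma~\ref{lem_avg} to $\tilde E$.
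\end{proof}

\begin{lemma}\label{lem_gamma}
For $m\in\mathbb N$, define
$$
\Gamma(\sigma)=e^{-2m\sigma}\sum_{i=0}^{8m}\frac{(2m\sigma)^i}{i!},\qquad\chi(\sigma)=\Gamma(\sigma)-\Gamma(2\sigma),\qquad\sigma\ge0 .
$$
Then:
\begin{enumerate}
\item[1)] $\Gamma$ decreases from $1$ to $0$, $1-\Gamma\le C2^{-m}$ on $[0,2]$, and $\Gamma\le C2^{-m}$ on $[8,\infty)$;
\item[2)] $0\le\chi\le1$, $\chi(0)=0$, $|\chi'|\le Cm$, $\int_0^\infty|\chi'|\le2$, and $\chi+|\chi'|\le C2^{-m}$ outside $[1,8]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q=8m$ and $v=\sigma/4$. Since $q!\ge(q/e)^q$,
$$
0\le-\Gamma'(\sigma)=2m\,e^{-qv}\frac{(qv)^q}{q!}\le2m\,(ve^{1-v})^q .
$$
We have $ve^{1-v}\le1$ for all $v\ge0$, and $ve^{1-v}\le5/6$ outside $(\frac12,2)$. As $(5/6)^8<1/4$, it follows that $|\Gamma'(\sigma)|\le C2^{-m}ve^{1-v}$ for $\sigma\notin(2,8)$. Integration gives~1), and~2) follows from~1) and these bounds.
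\end{proof}

\section{Reduced models for systems with linear drift}\label{sec_main}

\subsection{Statement of the result}
Consider the control system
\begin{equation}\label{sys}
\dot x(t)=Ax(t)+f(x(t),u(t)),\quad t\in[0,T],\qquad x(0)=x_0\in H .
\end{equation}
The operator $A$ generates a $C_0$-semigroup $S(t)=e^{tA}$ with $\|S(t)\|\le Me^{\omega t}$. We make two standing assumptions.
\begin{enumerate}
\item[(A1)] The map $f:H\times{\mathbb R}^p\to H$ is continuous, and
$$
\|f(0,v)\|\le L|v|,\qquad\|f(x,v)-f(y,v)\|\le L|v|\,\|x-y\| .
$$
\item[(A2)] The set of admissible controls $K\ne\emptyset$ lies in the closed ball of radius $r$ about zero in $L^2(0,T;{\mathbb R}^p)$. If $u\in K$ and $s\in[0,T]$, then $u{\bf 1}_{[0,s]}\in K$.
\end{enumerate}
Assumption (A1) covers bilinear systems, $f(x,v)=\sum_iv_i(B_ix+b_i)$ with bounded $B_i$. Assumption (A2) holds for the whole ball, and for the part of it defined by pointwise constraints that allow the value $0$.

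Let $x(t;u)$ be the mild solution of~\eqref{sys}, and let
$$
\cR=\{x(t;u)\mid t\in[0,T],\ u\in K\}
$$
be the set of states reachable up to time $T$. Since $f(x,0)=0$, switching off the control at time $s$ gives
\begin{equation}\label{free}
S(\theta)x(s;u)\in\cR\quad\text{for }u\in K,\ 0\le\theta\le T-s .
\end{equation}

A \emph{reduced model of order $N$} is a system
\begin{equation}\label{rom}
\dot z=\hat Az+Wf(Vz,u),\qquad z(0)=Wx_0,\qquad\hat x=Vz,
\end{equation}
where $\hat A$ is an $N\times N$ matrix, and $W:H\to{\mathbb C}^N$ and $V:{\mathbb C}^N\to H$ are bounded linear operators. If $f(x,v)=vBx$, this is the bilinear system $\dot z=(\hat A+u\,WBV)z$. We define
$$
\cE_N=\inf\ \sup_{u\in K}\ \max_{0\le t\le T}\|x(t;u)-\hat x(t;u)\|,
$$
with the infimum over all reduced models of order at most $N$. As $\hat x$ takes values in the range of $V$,
\begin{equation}\label{lower}
D_N(\cR)\le\cE_N .
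\end{equation}

\begin{theorem}\label{thm_main}
Let {\rm(A1)} and {\rm(A2)} hold, and let
\begin{equation}\label{holder}
\|S(t)x_0-x_0\|\le c_0t^\alpha\quad(0\le t\le T)
\end{equation}
for some $c_0\ge0$ and $\alpha\in(0,\frac12]$. If $n\ge1$, $0<\eps\le\frac12$, and $D_n(\cR)\le\eps$, then there is a reduced model~\eqref{rom} of order $N$ such that
\begin{equation}\label{main_est}
N\le Cn\log^3\frac1\eps,\qquad\sup_{u\in K}\ \max_{0\le t\le T}\|x(t;u)-\hat x(t;u)\|\le C\eps\log\frac1\eps,
\end{equation}
and $\|Ve^{t\hat A}W\|\le C$ for all $t\ge0$. The constant $C$ depends only on $\alpha$, $T$, and upper bounds for $M,\omega,L,r,\|x_0\|,c_0$.
\end{theorem}

Condition~\eqref{holder} holds for every $x_0\in D(A)$. No regularity is required of the other reachable states, and $f$ need not preserve $D(A)$.

The idea is to replace $S(\sigma)$ in Duhamel's formula by a kernel of the form $Ve^{\sigma\hat A}W$. These two operators are in general far apart, even on the values of $f$. However, an integration by parts expresses the error through the states $x(s;u)$ only, and for these we have~\eqref{free}. The kernel is built separately on each dyadic time scale. There we factor $S(\sigma)$ through the shift group, as in Haase's transference principle~\cite{Haase}, and insert an invariant projector.

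\begin{proof}
After a rescaling of time, $T=1$. Choose a subspace $X_n\subset H$ of dimension at most $n$ with $\dist(x,X_n)\le2\eps$ for all $x\in\cR$. Put
\begin{equation}\label{param}
J=\lceil\alpha^{-1}\log(1/\eps)\rceil,\qquad m=2J,\qquad h_j=2^{-j}\quad(1\le j\le J).
\end{equation}
Then $h_J^{1/2}\le h_J^\alpha\le\eps$ and $2^{-m}/h_j\le\eps$.

\emph{Step 1: a single time scale.}
Take $\phi$ from Lemma~\ref{lem_window} with $[a,b]=[\frac14,\frac12]$. It is supported in $[\frac18,1]$, and $\kappa=\int\phi\ge\frac14$. Define $\Lambda_j,\tilde\Lambda_j:H\to\cH$ and $O_j:\cH\to H$ by
$$
(\Lambda_jx)(\tau)=\phi(\tau)S(h_j\tau)x,\qquad(\tilde\Lambda_jx)(\tau)=\phi'(\tau)S(h_j\tau)x,
$$
$$
O_jY=\frac1\kappa\int_0^8S(h_j\nu)Y(-\nu)\,d\nu .
$$
The norms of these operators are at most $C$. For $\theta\in[1,8]$, the interval $[\theta-8,\theta]$ contains the support of $\phi$ and meets none of its other periodic copies. The semigroup law and the equality $\int\phi'=0$ therefore give
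\begin{equation}\label{transfer}
O_jU(\theta)\Lambda_j=S(h_j\theta),\qquad O_jU(\theta)\tilde\Lambda_j=0\qquad(1\le\theta\le8).
\end{equation}
Let $\Pi_j$ be the projector given by Lemma~\ref{lem_window} for $E_j=\{S(h_j\,\cdot)v\mid v\in X_n\}$, and put
$$
k_j(\sigma)=O_jU(\sigma/h_j)\Pi_j\Lambda_j,\qquad l_j(\sigma)=O_jU(\sigma/h_j)\Pi_j\tilde\Lambda_j .
$$
Then $\|k_j(\sigma)\|+\|l_j(\sigma)\|\le C$ for all $\sigma\ge0$.

Let $x=x(s;u)$ with $u\in K$ and $s\le1-h_j$, and let $y(\tau)=S(h_j\tau)x$. For $0\le\theta\le1/8$, we have $S(h_j\theta)x\in\cR$ by~\eqref{free}. Hence $y(\cdot+\theta)=S(h_j\,\cdot)S(h_j\theta)x$ lies within $C\eps$ of $E_j$. Moreover, $\|x\|\le C$ by Gronwall's inequality. Lemma~\ref{lem_window} and~\eqref{transfer} now yield
\begin{equation}\label{local}
\|(k_j(\sigma)-S(\sigma))x(s;u)\|+\|l_j(\sigma)x(s;u)\|\le C\eps\quad\text{if }h_j\le\sigma\le8h_j,\ s\le1-h_j .
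\end{equation}

\emph{Step 2: integration by parts.}
For $x\in D(A)$, we have $\frac d{d\tau}\Lambda_jx=\tilde\Lambda_jx+h_j\Lambda_jAx$. Since $\Pi_j$ commutes with the shifts,
$$
k_j'(\sigma)x=k_j(\sigma)Ax+h_j^{-1}l_j(\sigma)x .
$$
Take $\chi$ from Lemma~\ref{lem_gamma}, and define
$$
\chi_j(\sigma)=\chi(\sigma/h_j),\qquad\Delta_j=\chi_j(k_j-S),\qquad\rho_j=\chi_j'(k_j-S)+h_j^{-1}\chi_jl_j .
$$
Then $\Delta_j(0)=0$ and $\Delta_j'(\sigma)x-\Delta_j(\sigma)Ax=\rho_j(\sigma)x$ for $x\in D(A)$. If $x(\cdot)$ is a classical solution of $\dot x=Ax+g$, then integration of $\frac d{ds}[\Delta_j(t-s)x(s)]$ over $[0,t]$ gives
\begin{equation}\label{parts}
\Delta_j(t)x(0)+\int_0^t\Delta_j(t-s)g(s)\,ds=\int_0^t\rho_j(t-s)x(s)\,ds .
\end{equation}
Both sides are continuous in $(x(0),g)\in H\times L^1(0,1;H)$, so~\eqref{parts} also holds for mild solutions.

From now on, $x(s)=x(s;u)$ and $g(s)=f(x(s),u(s))$ with $u\in K$. Note that $\|g\|_{L^2}\le C$. If $t\le1$ and $t-s\in[h_j,8h_j]$, then~\eqref{local} applies. Since $\int|\chi_j'|\le2$, this part of the right-hand side of~\eqref{parts} has norm at most $C\eps$. For all other $s$, Lemma~\ref{lem_gamma} gives $\|\rho_j(t-s)\|\le C2^{-m}/h_j\le C\eps$. Consequently,
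\begin{equation}\label{level}
\Bigl\|\Delta_j(t)x_0+\int_0^t\Delta_j(t-s)g(s)\,ds\Bigr\|\le C\eps\qquad(0\le t\le1).
\end{equation}

\emph{Step 3: summation over the scales.}
Let $P_0$ be the orthogonal projector onto the span of $x_0$, and put
$$
\gamma(\sigma)=\Gamma(2^{J+1}\sigma),\qquad k=\sum_{j=1}^J\chi_jk_j+\gamma P_0 .
$$
The weights $\chi_j(\sigma)$ and $\gamma(\sigma)$ are nonnegative, and their sum is $\Gamma(2\sigma)\le1$. Hence $\|k(\sigma)\|\le C$ for all $\sigma\ge0$, and
$$
k(\sigma)-S(\sigma)=\sum_{j=1}^J\Delta_j(\sigma)+\gamma(\sigma)(P_0-S(\sigma))-(1-\Gamma(2\sigma))S(\sigma).
$$
The last term has norm at most $C2^{-m}$ on $[0,1]$. For $\sigma\ge4h_J$, we have $\gamma(\sigma)\le C2^{-m}$. Thus~\eqref{holder} and the Cauchy--Schwarz inequality give
$$
\gamma(t)\|x_0-S(t)x_0\|+\int_0^t\gamma(t-s)\|g(s)\|\,ds\le C(h_J^\alpha+h_J^{1/2}+2^{-m})\le C\eps .
$$
Together with~\eqref{level} and Duhamel's formula, these bounds imply
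\begin{equation}\label{consist}
\Bigl\|k(t)x_0+\int_0^tk(t-s)g(s)\,ds-x(t)\Bigr\|\le CJ\eps\qquad(0\le t\le1).
\end{equation}

\emph{Step 4: the reduced model.}
Restricting the shifts to the range of $\Pi_j$, we can write $k_j(\sigma)=V_je^{\sigma A_j}W_j$ with a matrix $A_j$ of size at most $Cnm$. Each of the functions $\chi_j$ and $\gamma$ solves a linear differential equation with constant coefficients of order at most $Cm$. It therefore has the form $\mathsf c^\top e^{\sigma G}\mathsf b$ with a matrix $G$ of that size. The product $\chi_jk_j$ is represented by the matrix $G\otimes I+I\otimes A_j$, and a sum is represented by a block-diagonal matrix. Therefore
$$
k(\sigma)=Ve^{\sigma\hat A}W,\qquad\text{with }\hat A\text{ of size }N\le CJnm^2\le Cn\log^3(1/\eps).
$$
The output of the corresponding model~\eqref{rom} satisfies
$$
\hat x(t)=k(t)x_0+\int_0^tk(t-s)f(\hat x(s),u(s))\,ds .
$$
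By~\eqref{consist}, (A1), and the bound on $k$,
$$
\|\hat x(t)-x(t)\|\le CJ\eps+C\int_0^t|u(s)|\,\|\hat x(s)-x(s)\|\,ds .
$$
Gronwall's inequality completes the proof.
\end{proof}

{\em Corollary of Theorem~\ref{thm_main}:}
Under (A1), (A2), and~\eqref{holder}, for every $\beta>0$,
$$
\begin{aligned}
D_n(\cR)=O(n^{-\beta})\ &\Longrightarrow\ \cE_N=O(N^{-\beta}\log^{3\beta+1}N),\\
D_n(\cR)=O(e^{-cn^\beta})\ &\Longrightarrow\ \cE_N=O(e^{-c'N^{\beta/(1+3\beta)}})\quad\text{for some }c'>0 .
\end{aligned}
$$
In particular,
$$
\sup\{\beta\ge0\mid D_n(\cR)=O(n^{-\beta})\}=\sup\{\beta\ge0\mid\cE_N=O(N^{-\beta})\}.
$$
Indeed, we take for $n$ the integer part of a small multiple of $N/\log^3N$, or of $N^{1/(1+3\beta)}$, respectively. The last assertion also uses~\eqref{lower}.

\begin{remark}\label{rem_real}
If $H$ is real, we apply Theorem~\ref{thm_main} in its complexification to the map $f({\rm Re}\,x,v)$. Viewing ${\mathbb C}^N$ as ${\mathbb R}^{2N}$ and taking ${\rm Re}\,Vz$ as the output, we obtain a real model of the form~\eqref{rom} of order $2N$.
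\end{remark}

\subsection{Necessity of a logarithmic loss}
The following example uses multipliers in a conditional basis, a known source of counterexamples for semigroups~\cite{BC}. The lower bound comes from the rank of a weighted Hankel operator, as is customary in rational approximation (cf.~\cite{Peller}).

\begin{theorem}\label{thm_log}
There are absolute constants $c,C>0$ and, for each $J\in\mathbb N$, a linear single-input system~\eqref{sys} satisfying {\rm(A1)} and {\rm(A2)} with $T=r=1$, $\omega=0$, $x_0=0$, and $M,L\le C$, such that
$$
D_n(\cR)\le C2^{-J}(J/n)^{1/4}\quad(1\le n\le J),\qquad\cE_N\ge c\,2^{-J}J^{1/4}\quad(N\le cJ).
$$
\end{theorem}

To compare this with~\eqref{main_est}, take $J$ large, $n=\lceil\sqrt J\rceil$, and $\eps=C2^{-J}J^{1/8}$. Then $D_n(\cR)\le\eps$, but every model of order at most $c'n\log^{1/2}(1/\eps)$ has error at least $c'\eps\log^{1/8}(1/\eps)$, with an absolute $c'>0$. So the two logarithmic factors in~\eqref{main_est} cannot both be removed.

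\begin{proof}
Let $H$ be the span of $p_j(\theta)=e^{ij\theta}$, $1\le j\le J$, with $\|p\|^2=\int_{-\pi}^\pi|p|^2|\theta|^{-1/2}d\theta$. By Babenko's theorem~\cite{Bab}, the Fourier partial sum operators are uniformly bounded in this weighted norm. Put $Ap_j=-4^jp_j$. The numbers $e^{-4^jt}\in(0,1]$ are nonincreasing in $j$, so summation by parts gives $\|e^{tA}\|\le C$. Let $f(x,v)=vb$ with $b=2^{-J}\sum_j2^jp_j$, so that $\|b\|\le C$. Let $K$ be the unit ball of $L^2(0,1;{\mathbb R})$.

\emph{The widths.} We have
$$
x(t;u)=2^{-J}\sum_ja_jp_j,\qquad a_j=\int_0^t2^je^{-4^j\sigma}u(t-\sigma)\,d\sigma .
$$
The Gram matrix of the functions $2^je^{-4^j\sigma}$ in $L^2(0,\infty)$ has positive entries bounded by $2^{-|i-j|}$. Hence $\sum|a_j|^2\le3$. Split the Gram matrix of the $p_j$ in $H$ into the contributions of $|\theta|\le n/J$ and $|\theta|>n/J$. Both are positive semidefinite. The first has trace $4(nJ)^{1/2}$, and the second has norm at most $2\pi(J/n)^{1/2}$. Thus the sum has at most $n$ eigenvalues above $(4+2\pi)(J/n)^{1/2}$. This proves the bound on $D_n(\cR)$.

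\emph{The model error.} The functional $\ell(p)=p(0)$ equals $\frac1{2\pi}\int p\,\overline{\sum_jp_j}\,d\theta$, and $|\sum_jp_j|\le\min\{J,\pi/|\theta|\}$. The Cauchy--Schwarz inequality gives $\|\ell\|\le CJ^{1/4}$. For a model of order at most $N$, put
$$
\eta(\sigma)=\sum_{j=1}^J2^je^{-4^j\sigma},\qquad\hat\eta(\sigma)=2^J\ell(Ve^{\sigma\hat A}Wb).
$$
Then $\ell(x(1;u)-\hat x(1;u))=2^{-J}\int_0^1(\eta-\hat\eta)(\sigma)u(1-\sigma)\,d\sigma$. So the error of the model is at least
\begin{equation}\label{impulse}
c\,2^{-J}J^{-1/4}\|\eta-\hat\eta\|_{L^2(0,1)} .
\end{equation}

For $\psi\in L^2(0,1)$, let ${\sf H}_\psi$ be the integral operator on $L^2(0,\frac12)$ with kernel $(st)^{-1/4}\psi(s+t)$. Since $\int_0^\sigma(s(\sigma-s))^{-1/2}ds=\pi$, its Hilbert--Schmidt norm satisfies
$$
\pi\|\psi\|^2_{L^2(0,1/2)}\le\|{\sf H}_\psi\|_{HS}^2\le\pi\|\psi\|^2_{L^2(0,1)} .
$$
The rank of ${\sf H}_{\hat\eta}$ is at most $N$. Keeping only the diagonal terms of $\eta^2$, we get $\|{\sf H}_\eta\|_{HS}^2\ge J$. Finally, $0\le\eta(\sigma)\le C\sigma^{-1/2}$ and
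$$
\int_0^\infty(st)^{-1/4}(s+t)^{-1/2}\,t^{-1/2}dt=Cs^{-1/2},
$$
so $\|{\sf H}_\eta\|\le C$ by Schur's test. Therefore
$$
\pi\|\eta-\hat\eta\|_{L^2(0,1)}^2\ge\|{\sf H}_\eta-{\sf H}_{\hat\eta}\|_{HS}^2\ge\|{\sf H}_\eta\|_{HS}^2-N\|{\sf H}_\eta\|^2\ge J/2
$$
for $N\le cJ$. It remains to substitute this into~\eqref{impulse}.
\end{proof}

\section{Systems with nonlinear drift}\label{sec_drift}

We now consider
\begin{equation}\label{sysF}
\dot x=Ax+F(x)+f(x,u),\quad t\in[0,T],\qquad x(0)=x_0\in H,
\end{equation}
and define $\cR$ as before. We assume the following.
\begin{enumerate}
\item[(A3)] The map $F:H\to H$ is holomorphic and bounded on bounded sets. The solutions of~\eqref{sysF} exist on $[0,T]$ for all $u\in K$, and $\cR$ is bounded. The solution $\Phi_t(y)$ of $\dot x=Ax+F(x)$, $x(0)=y$, exists for all $t\ge0$ whenever $y\in\overline\cR$.
\end{enumerate}
Real equations with a continuous polynomial $F$ fit this setting after complexification. For system~\eqref{sysF}, property~\eqref{free} holds with $\Phi_\theta$ in place of $S(\theta)$. We need the following theorem of Li and Zhang~\cite[Theorem~1.1]{LZ}, which improves a result of Cohen and DeVore~\cite{CD}:

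\emph{Let $\Psi$ be a bounded holomorphic map from an open subset $\mathcal O$ of a complex Banach space into another complex Banach space. If ${\mathcal K}\subset\mathcal O$ is compact and $D_n({\mathcal K})=O(n^{-\beta})$, then $D_n(\Psi({\mathcal K}))=O(n^{-\beta'})$ for all $0<\beta'<\beta$.}

\begin{theorem}\label{thm_drift}
Let {\rm(A1)--(A3)} hold, let $D_n(\cR)=O(n^{-\beta})$, and let $0<\beta'<\beta$. Then, for every $N\ge1$, there is a model
\begin{equation}\label{romF}
\dot z=\hat Az+W(Vz)f(Vz,u),\qquad z(0)=z_0\in{\mathbb C}^N,\qquad\hat x=Vz,
\end{equation}
with linear $\hat A$ and $V$ and a Lipschitz map $W:H\to{\mathcal L}(H,{\mathbb C}^N)$ of bounded support, such that
$$
\sup_{u\in K}\|x(\cdot;u)-\hat x(\cdot;u)\|_{L^2(0,T;H)}\le CN^{-\beta'} .
$$
Moreover, for all $y,y'\in H$ and $v\in{\mathbb R}^p$,
\begin{equation}\label{gain}
\bigl\|Ve^{(\cdot)\hat A}\bigl(W(y)f(y,v)-W(y')f(y',v)\bigr)\bigr\|_{L^2(0,T;H)}\le C|v|\,\|y-y'\| .
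\end{equation}
The constant $C$ depends on the system, $K$, and $\beta'$, but not on $N$.
\end{theorem}

The drift of~\eqref{romF} is linear although that of~\eqref{sysF} is not. Models of this form are familiar from Koopman operator methods; see, e.g.,~\cite{Surana}.

\begin{proof}
Again let $T=1$.

\emph{Step 1: the free motions.}
The set $\overline\cR$ is compact, because it is bounded and its widths tend to zero. By the implicit function theorem, applied to Duhamel's equation, the map $y\mapsto\Phi_{(\cdot)}(y)\in C([0,9];H)$ is defined and holomorphic near $\overline\cR$. By compactness, it is bounded on the $4\delta$-neighborhood $\mathcal O$ of $\cR$ for some $\delta>0$. By Cauchy's estimates, its first two derivatives are bounded on the $3\delta$-neighborhood.

Fix $\beta''\in(\beta',\beta)$. By the theorem of Li and Zhang, there is a subspace $E\subset C([0,9];H)$ of dimension at most $n$ such that
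$$
\dist(\Phi_{(\cdot)}(y),E)\le\eps:=Cn^{-\beta''}\quad\text{for all }y\in\cR .
$$
We may assume that $\eps\le\frac12$. Define $J,m,h_j$ by~\eqref{param} with $\alpha=\frac12$.

Write $x(s)=x(s;u)$ and $g(s)=f(x(s),u(s))$ for $u\in K$, and let $D$ denote the derivative with respect to the state. We use the Alekseev--Gr\"obner formula~\cite{Alekseev}: on any subinterval of $[0,1]$ where $0\le t'-s\le9$, the function $s\mapsto\Phi_{t'-s}(x(s))$ is absolutely continuous, and
\begin{equation}\label{AG}
\frac d{ds}\Phi_{t'-s}(x(s))=D\Phi_{t'-s}(x(s))g(s)\quad\text{a.e.}
\end{equation}
For mild solutions, this is seen as follows. Duhamel's formula and Gronwall's inequality give
$$
x(s+\eta)-\Phi_\eta(x(s))=\int_s^{s+\eta}S(s+\eta-\nu)g(\nu)\,d\nu+O\Bigl(\eta\int_s^{s+\eta}\|g\|\Bigr).
$$
This difference has norm at most $C\int_s^{s+\eta}\|g\|$, and it equals $\eta g(s)+o(\eta)$ at Lebesgue points of $g$. Applying $\Phi_{t'-s-\eta}$ to the two states on the left, we obtain absolute continuity and~\eqref{AG}. In particular,
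\begin{equation}\label{AG2}
x(t)=\Phi_t(x_0)+\int_0^tD\Phi_{t-s}(x(s))g(s)\,ds .
\end{equation}

\emph{Step 2: a single time scale.}
Take $\phi$ from Lemma~\ref{lem_window} with $[a,b]=[1,8]$, and let $\Pi_j$ correspond to $E_j=\{v(h_j\,\cdot)\mid v\in E\}$. For $y\in\mathcal O$, put
$$
k_j(\sigma,y)=\bigl[\Pi_j(\phi\,\Phi_{h_j\cdot}(y))\bigr](\sigma/h_j),\qquad l_j(\sigma,y)=\bigl[\Pi_j(\phi'\,\Phi_{h_j\cdot}(y))\bigr](\sigma/h_j).
$$
If $s\le1-h_j$ and $0\le\theta\le1/8$, then $\Phi_{h_j\theta}(x(s))\in\cR$. As $\phi=1$ on $[1,8]$, Lemma~\ref{lem_window} gives, for these $s$,
\begin{equation}\label{localF}
\|k_j(\cdot,x(s))-\Phi_{(\cdot)}(x(s))\|_{L^2(h_j,8h_j)}+\|l_j(\cdot,x(s))\|_{L^2(h_j,8h_j)}\le Ch_j^{1/2}\eps .
\end{equation}
For every $Y\in\cH$, periodicity and Lemma~\ref{lem_gamma} imply
\begin{equation}\label{periodic}
\|Y(\cdot/h_j)\|_{L^2(0,1)}\le\|Y\|,\qquad\|\chi_jY(\cdot/h_j)\|_{L^2(0,1)}\le Ch_j^{1/2}\|Y\| .
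\end{equation}

There is an operator-valued trigonometric polynomial $q_j$ such that $(\Pi_jY)(0)=\int_{\mathbb T}q_jY\,d\tau$. Since $\Pi_j$ commutes with the shifts,
$$
k_j(t-s,x(s))=\int_{\mathbb R}q_j(\tau)\,\phi\Bigl(\tau+\frac{t-s}{h_j}\Bigr)\Phi_{h_j\tau+t-s}(x(s))\,d\tau,
$$
where $\phi$ is now regarded as a compactly supported function on $\mathbb R$. By~\eqref{AG} and Fubini's theorem, this expression is absolutely continuous in $s$, with derivative
$$
Dk_j(t-s,x(s))g(s)-h_j^{-1}l_j(t-s,x(s)).
$$
Define $\Delta_j=\chi_j(k_j-\Phi)$ and $\rho_j=\chi_j'(k_j-\Phi)+h_j^{-1}\chi_jl_j$ as functions of $(\sigma,y)$. Integration of $\frac d{ds}\Delta_j(t-s,x(s))$ gives the analogue of~\eqref{parts}:
\begin{equation}\label{partsF}
\Delta_j(t,x_0)+\int_0^tD\Delta_j(t-s,x(s))g(s)\,ds=\int_0^t\rho_j(t-s,x(s))\,ds .
\end{equation}
We estimate the right-hand side in $L^2(0,1;H)$ with respect to $t$. By the Cauchy--Schwarz inequality and~\eqref{localF}, the squared norm of the part with $t-s\in[h_j,8h_j]$ is at most
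$$
7h_j\int_0^{1-h_j}\|\rho_j(\cdot,x(s))\|^2_{L^2(h_j,8h_j)}\,ds\le Cm^2\eps^2 .
$$
By Lemma~\ref{lem_gamma} and the first inequality in~\eqref{periodic}, the remaining part has norm at most $C2^{-m}/h_j\le C\eps$.

\emph{Step 3: the reduced model.}
Let $k=\sum_j\chi_jk_j$. We have $\|1-\sum_j\chi_j\|_{L^2(0,1)}\le C(h_J^{1/2}+2^{-m})\le C\eps$. Summing~\eqref{partsF} over $j$ and using~\eqref{AG2}, we obtain
\begin{equation}\label{consistF}
\Bigl\|k(t,x_0)+\int_0^tDk(t-s,x(s))g(s)\,ds-x(t)\Bigr\|_{L^2_t(0,1)}\le CJ^2\eps .
\end{equation}
As in the proof of Theorem~\ref{thm_main}, $k(\sigma,y)=Ve^{\sigma\hat A}w(y)$, where $\hat A$ has size at most $CnJ^3$ and $w$ is bounded and holomorphic on $\mathcal O$. Define
$$
z_0=w(x_0),\qquad W(y)=\max\{0,1-\dist(y,\cR)/\delta\}\,Dw(y),
$$
with $W=0$ outside $\mathcal O$.

By the second inequality in~\eqref{periodic}, the holomorphic map $y\mapsto k(\cdot,y)\in L^2(0,1;H)$ is bounded on $\mathcal O$ by $C\sum_jh_j^{1/2}\le C$. Its derivative is thus bounded and Lipschitz on the $2\delta$-neighborhood of $\cR$, uniformly in $n$. Together with (A1), this proves~\eqref{gain}.

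The right-hand side of~\eqref{romF} is globally Lipschitz in $z$ with a constant integrable in time, so the solution exists on $[0,1]$. Put $e=\hat x-x$. Since $W=Dw$ on $\cR$, estimates~\eqref{gain} and~\eqref{consistF} and Minkowski's inequality give
$$
\|e\|_{L^2(0,t)}\le CJ^2\eps+C_1\int_0^t|u(s)|\,\|e(s)\|\,ds,
$$
with $C_1$ independent of $n$ and $u$. Divide $[0,1]$ into at most $1+4C_1^2r^2$ intervals $[t_{i-1},t_i]$, on each of which $C_1\|u\|_{L^2}\le\frac12$. Then
$$
\|e\|_{L^2(0,t_i)}\le2CJ^2\eps+2C_1r\|e\|_{L^2(0,t_{i-1})},
$$
and hence $\|e\|_{L^2(0,1)}\le CJ^2\eps$.

We have obtained a model of order $O(n\log^3n)$ with error $O(n^{-\beta''}\log^2n)$. As $\beta'<\beta''$, this proves the theorem for large $N$, after adding zero coordinates if necessary. For the remaining $N$, we take the zero model.
\end{proof}

\section{Systems with skew-adjoint generator}\label{sec_skew}

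We return to system~\eqref{sys}. If $S$ is a unitary group, then the averaging of Lemma~\ref{lem_avg} can be carried out in $H$ itself, and no logarithms appear.

\begin{theorem}\label{thm_skew}
Let $H$ be real or complex, let $A$ be skew-adjoint, and let $x_0\in H$. Assume {\rm(A1)}, {\rm(A2)}, and that all $u\in K$ vanish on $[T-\delta,T]$ for some $\delta\in(0,T)$. Then
$$
D_{4n}(\cR)\le\cE_{4n}\le C\,D_n(\cR)\quad\text{for each }n\in\mathbb N,
$$
where $C$ depends only on $T,\delta,L,r$. The upper bound holds even if only models with $\hat A^*=-\hat A$ and $V=W^*$ are admitted.
\end{theorem}

\begin{proof}
Let $\eps>D_n(\cR)$, and let $\cR$ lie within $\eps$ of a subspace $X_n$ of dimension at most $n$. Take $x=x(t;u)\in\cR$. If $t\le T-\delta/2$, then $S(\theta)x\in\cR$ for $\theta\in[0,\delta/2]$. Otherwise, the same holds for $\theta\in[-\delta/2,0]$. So the orthogonal projector $P$ onto $X_n+S(\delta/2)X_n$ satisfies
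$$
\|(I-P)S(\theta)x\|\le\eps\qquad(x\in\cR,\ 0\le\theta\le\delta/2).
$$
Fix a smooth probability density $\varrho$ with compact support in $(0,\delta/2)$, and put
$$
G=\int\varrho(\theta)S(\theta)^*(I-P)S(\theta)\,d\theta .
$$
Then $0\le G\le I$ and $\tr(I-G)\le2n$. The operator $G(t)=S(t)^*GS(t)$ is given by the same integral with $\varrho(\theta-t)$ in place of $\varrho(\theta)$. It is therefore continuously differentiable in norm. With $G'=G'(0)$, we have
$$
\|G'\|\le C,\qquad\|Gx\|+\|G'x\|\le C\eps\quad(x\in\cR).
$$

Fix $w\in C_c^\infty(-\frac12,\frac12)$ with $0\le w\le1$ and $w(0)=1$. The operator $Z=w(G)$ has rank at most $4n$, and $\|x-Zx\|\le C\|Gx\|\le C\eps$ on $\cR$. Write $w(\lambda)=\int\hat w(\xi)e^{i\xi\lambda}d\xi$, and complexify $H$ if necessary. The derivative of $Z(t)=S(t)^*ZS(t)=w(G(t))$ at $t=0$ is
$$
Z'=i\int\hat w(\xi)\int_0^\xi e^{i(\xi-\eta)G}G'e^{i\eta G}\,d\eta\,d\xi .
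$$
Since $\|G'e^{i\eta G}x\|\le\|G'x\|+|\eta|\,\|G'\|\,\|Gx\|$, we get $\|Z'x\|\le C\eps$ on $\cR$.

The identity $ZS(t)=S(t)Z(t)$ shows that $Z$ maps $D(A)$ into itself, and that $ZA-AZ=Z'$ on $D(A)$. The space $H_0=Z(H)$ is finite-dimensional, so $H_0=Z(D(A))\subset D(A)$. Let $P_0$ be the orthogonal projector onto $H_0$. We take the model on $H_0$ with
$$
\hat A=P_0A|_{H_0},\qquad W=Z,\qquad V=Z|_{H_0}=W^* .
$$
The function $y(t)=Zx(t;u)$ satisfies
$$
\dot y=\hat Ay+P_0Z'x+Zf(x,u),\qquad y(0)=z(0).
$$
This is immediate for classical solutions and extends to mild solutions in the same way as~\eqref{parts}. Moreover,
$$
\|\hat x-x\|\le\|z-y\|+\|Z^2x-x\|\le\|z-y\|+C\eps .
$$
As $\hat A$ is skew-adjoint, it follows that
$$
\|z(t)-y(t)\|\le C\eps+L\int_0^t|u|\,(\|z-y\|+C\eps)\,ds .
$$
Gronwall's inequality gives $\|\hat x-x\|\le C\eps$, and we let $\eps\downarrow D_n(\cR)$.
\end{proof}

\section{Application to the Euler--Bernoulli beam and the Schr\"odinger equation}\label{sec_appl}

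The simply supported beam with a contraction force acting along its whole length is described by
$$
\frac{\partial^2w}{\partial t^2}+a^2\frac{\partial^4w}{\partial\zeta^4}=u(t)\frac{\partial^2w}{\partial\zeta^2}.
$$
In~\cite[Section~5]{ZFB}, it is written in the energy space as $\dot x=(A+uB)x$, with $A$ skew-adjoint and $\|B\|=1/a$. Theorem~\ref{thm_skew} applies directly.

{\em Corollary~1 of Theorem~\ref{thm_skew}:}
Let $K$ satisfy (A2), and let its elements vanish on $[T-\delta,T]$. For every initial state of finite energy, the optimal error of bilinear models of the beam of order at most $4n$ lies between $D_{4n}(\cR)$ and $C(a,T,\delta,r)D_n(\cR)$.

\medskip
Next, consider the Schr\"odinger equation
\begin{equation}\label{schr}
i\dot\psi=({\sf H}-u(t)\mu)\psi,\qquad\psi(0)=\psi_0 .
\end{equation}
Here $\sf H$ is any self-adjoint operator on $H$, $\mu$ is bounded and self-adjoint, and $\psi_0$ is a normalized eigenvector of $\sf H$. This includes the potential well of~\cite[Section~6]{ZFB} with a bounded dipolar moment, and its analogues in any space dimension.

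{\em Corollary~2 of Theorem~\ref{thm_skew}:}
For all $T,r>0$ and $N\ge1$, there are Hermitian $N\times N$ matrices $\hat{\sf H},\hat\mu$ and a linear map $V:{\mathbb C}^N\to H$ such that the solution of $i\dot z=(\hat{\sf H}-u\hat\mu)z$, $z(0)=V^*\psi_0$, satisfies
$$
\max_{0\le t\le T}\|\psi(t;u)-Vz(t;u)\|\le CN^{-1/2}\quad\text{whenever }\|u\|_{L^2(0,T)}\le r .
$$
The constant $C$ depends only on $T$, $r$, and $\|\mu\|$.

\begin{proof}
Put $T_1=T+1$, extend the controls by zero, and let $\cR$ be the set of states reachable up to time $T_1$. As $\psi_0$ is an eigenvector, delaying the control changes the attained state only by a unimodular factor. So every point of $\cR$ is a unimodular multiple of some $\psi(T_1;u)$ with $\|u\|_{L^2(0,T_1)}\le r$.

We bound the width of these states by the Gramian argument of Redmann~\cite{R}, in the Fock space form of~\cite{BH}. Let $\Sigma_k=\{0<\sigma_1<\dots<\sigma_k<T_1\}$, with $L^2(\Sigma_0)=\mathbb C$. The Volterra series represents $\psi(T_1;u)$ as the image of
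$$
\bigl(u(\sigma_1)\cdots u(\sigma_k)\bigr)_{k\ge0}\in\bigoplus_{k\ge0}L^2(\Sigma_k)
$$
under a linear operator that does not depend on $u$. This sequence has norm at most $e^{r^2/2}$. The $k$th Volterra kernel has norm at most $\|\mu\|^k$, and $\Sigma_k$ has volume $T_1^k/k!$. Thus the operator has Hilbert--Schmidt norm at most $e^{T_1\|\mu\|^2/2}$, and
$$
D_n(\cR)\le e^{(r^2+T_1\|\mu\|^2)/2}(n+1)^{-1/2}.
$$
We apply Theorem~\ref{thm_skew} on $[0,T_1]$ with $\delta=1$ and $n=\lfloor N/4\rfloor$. It gives $\hat{\sf H}=i\hat A$ and $\hat\mu=V^*\mu V$, which we pad with zeros to size $N$. For $N<4$, we take $V=0$.
\end{proof}

\section{Conclusions and future work}

For systems with linear drift that satisfy (A1), (A2), and~\eqref{holder}, the Kolmogorov width of the reachable set determines the accuracy of optimal reduced models up to logarithmic factors. Any upper bound on the widths of $\cR$ thus yields a reduced model. This justifies the use of widths proposed in~\cite{ZFB}, provided that all states reachable up to the final time are counted. It also gives a finite-horizon nonlinear counterpart of~\cite[Corollary~3.3]{UG}. In contrast to the Gramian approach of~\cite{BH,RP}, we need neither stability nor bilinear structure.

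Our theorems concern the existence and the order of reduced models. The construction uses a good subspace and the uncontrolled evolution, and we have not studied its computational cost. Three questions remain open: the optimal powers of the logarithms in~\eqref{main_est}, whether they can be removed for contraction semigroups, and whether Theorem~\ref{thm_drift} holds with the error measured uniformly in time.

\end{document}
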